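# Online Parameter-sharing Edge Caching: Competitive Ratios With and Without Spare Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** AI models that share parameter blocks can be cached together cheaply, but placement schemes such as TrimCaching need the demand in advance. We study the online problem, in which each miss may add one copy of the requested model to the network, and we compare with a policy that knows all requests. Suppose that each request can be served by at most $\Delta$ servers and that the online servers have $\sigma$ times the benchmark's storage. For $\sigma>\Delta$, we give an efficient deterministic policy with competitive ratio $\Delta\sigma/(\sigma-\Delta)$ for every library and network. Over networks of unrestricted size and geometry, this is exactly the best deterministic ratio, and for $\sigma<\Delta$ even randomized policies have no bounded ratio. We then consider $M$ servers without spare storage, each of which fits at most $k$ models. With no limit on computation, the best randomized ratio is $\sqrt{k}$ for $M=1$ and $Mk$ for $M\ge2$, up to logarithmic factors. We also show that the optimal randomized ratio of non-linear paging with width $\ell$ is exactly $\ell$, the same as the deterministic ratio.

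## I. Introduction

Edge servers can deliver AI models to nearby users much faster than the cloud, but they have room for only part of a model library. Qu et al. [1] observed that fine-tuned models have many parameter blocks in common, and that a server needs only one copy of each block. Their TrimCaching framework computes a static placement from known request probabilities. It achieves a $(1-\epsilon)/2$ approximation when the number of shared blocks is constant, and it has no constant guarantee under arbitrary sharing.

In operation, users move and request probabilities are uncertain. The study [1] examines both effects by simulation, and it finds that the online rules LRU and LFU fall well short of a planned placement. This raises a basic question: *how well can an edge network cache parameter-sharing models without knowing the demand?*

For one cache of independent, equal-sized files, the answer is classical. Randomization gives a competitive ratio of $\Theta(\log k)$ for a cache of $k$ files [6], and $\sigma$ times the storage gives the deterministic ratio $\sigma/(\sigma-1)$ [3]. We show that the first fact fails badly under parameter sharing, whereas the second extends to arbitrary sharing and overlapping servers. Our contributions are as follows.

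1. **One server without spare storage.** If at most $k$ models fit, the optimal randomized ratio lies between $\Omega(\sqrt k)$ and $O(\sqrt{k\log k})$. In terms of the width $\ell$ of Doron-Arad and Naor [2], we raise the randomized lower bound for non-linear paging from order $\log^2\ell$ to $\ell$, which matches their deterministic algorithm. Our lower-bound libraries here have exponentially many blocks.
2. **Networks without spare storage.** For $M\ge2$ servers and sufficiently large $k$, the optimal randomized ratio lies between $\Omega(Mk)$ and $O(Mk\log(Mk))$. The lower bound needs only two servers per request and a polynomial-size library fine-tuned from one base model.
3. **A policy for arbitrary sharing.** If at most $\Delta$ servers can serve each request and the storage factor is $\sigma>\Delta$, a simple deterministic policy is $\Delta\sigma/(\sigma-\Delta)$-competitive. This ratio does not depend on the library or the number of servers.
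4. **Optimality.** No deterministic policy has a smaller ratio on all such networks. Randomized policies cannot go below $\Delta$, and they have no bounded ratio when $\sigma<\Delta$.

All lower bounds are unconditional. They allow arbitrary coverage sets, and we do not claim them for planar deployments. The randomized policies in items 1 and 2 are not computationally efficient.

Section II discusses earlier work. Sections III and IV define the framework and the problem. Section V treats a single server, Section VI treats networks, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

Static placement on overlapping caches goes back to FemtoCaching [7]. Static placement with shared content has been studied for virtual machines [8], AI models [1] and prompt prefixes [9]. For unknown demand in networks of independent files, earlier work analyzes multi-LRU rules under stochastic traffic [12] and regret against a static placement [13], [14]. Our benchmark may change its placement over time.

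In competitive analysis, Young's Landlord algorithm [4] and the related algorithm of Cao and Irani [5] extend the Sleator–Tarjan bounds to files of different sizes. Caching with shared prefixes reduces to paging when cost is counted per missing block [10]. The hit ratio counts missing *models*, and we show that LRU then fails. File-bundle caching [11] also counts whole requests, with ratios expressed through the cache and bundle sizes. Chrobak et al. [15] show that restricting requests to subsets of cache slots makes paging exponentially harder; see also [22] on the generalized $k$-server problem. Bhattacharya et al. [16] maintain fractional solutions to changing packing and covering constraints with resource augmentation.

The closest work is non-linear paging [2], in which a monotone set function decides which pages fit in one cache. Its *width* $\ell$ is the largest size of a minimal infeasible set, minus one. Doron-Arad and Naor give an optimal deterministic $\ell$-competitive algorithm and a randomized lower bound of order $\log^2\ell$. These bounds leave open whether randomization achieves a ratio polylogarithmic in $\ell$. We show that it gives no worst-case improvement.

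Several of our tools are borrowed. The deterministic policy is Landlord with a cost-sharing rule for the rent. The randomized policies follow experts, in the spirit of Blum and Burch [18]. The product constructions are inspired by long-code gadgets for vertex cover [17]. The $\Omega(Mk)$ bound uses Gallager's codes [19] with symbols placed on edges, as in Forney [20].

## III. Online Parameter-sharing Caching Framework

### A. Network Scenario

There are $M$ edge servers and $I$ models. A request is a pair $(i,N)$, where $i$ is a model and $N$ is the set of *eligible* servers. In the setting of [1], these are the servers that can deliver $i$ to the user by the deadline, directly or over the backhaul. Since $N$ may differ between requests, users may move arbitrarily. The network has *overlap* $\Delta$ if $|N|\le\Delta$ for every request.

### B. Model Library and Storage Constraints

Model $i$ consists of a nonempty set $\mathcal J_i$ of parameter blocks, and block $j$ has size $s_j>0$. A set $S$ of models occupies

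$$g(S)=\sum_{j\in\bigcup_{i\in S}\mathcal J_i}s_j .$$

A *placement* assigns a set $S_m$ to each server $m$. It is feasible with *storage factor* $\sigma\ge1$ if $g(S_m)\le\sigma Q_m$ for all $m$, where $Q_m$ is the nominal capacity. It *serves* $(i,N)$ if $i\in S_m$ for some $m\in N$. We write $k$ for an upper bound on the number of models that fit together on any one server at nominal capacity.

### C. Design Objective

A *policy* starts with empty servers. A request that its placement does not serve is a *miss*, and the model is fetched from the cloud. The policy may then store the model on one eligible server and evict any models from that server. It makes no other changes. The objective is to minimize the number of misses, or equivalently to maximize the cache hit ratio.

## IV. Online Miss Minimization Problem

### A. Problem Formulation

Let $\mathrm{OPT}$ be the least number of misses of a policy that knows the whole request sequence and has storage factor 1. An online policy with storage factor $\sigma$ is *$c$-competitive* on a given network and library if

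$$\mathbb E[\text{misses}]\le c\cdot\mathrm{OPT}+c_0$$

for every request sequence, where $c_0$ does not depend on the sequence. The sequence is fixed independently of the policy's random choices.

It is convenient to allow more general behavior. A *schedule* starts empty and may choose any feasible placement after seeing each request. It pays one for every copy that it adds, and one if the chosen placement does not serve the request.

**Proposition 1.** *Every schedule can be converted into a policy with the same storage factor whose number of misses is at most the schedule's cost. If the schedule is online, so is the policy.*

*Proof.* See Appendix A.

### B. Problem Mapping

Parameter sharing can express every monotone notion of fitting in a cache.

**Proposition 2.** *Let $\mathcal F$ be a nonempty family of sets of models that is closed under taking subsets. There are a block structure and a capacity $Q$ such that $g(S)\le Q$ if and only if $S\in\mathcal F$.*

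*Proof.* See Appendix A.

Thus the single-server problem with $\sigma=1$ is unit-cost non-linear paging, except that we permit a missed model to go unstored. Spare storage alone does not rescue the standard replacement rule.

**Proposition 3.** *For every fixed $\sigma$, LRU has no bounded competitive ratio. This holds on one server, with models of equal size and a single shared block.*

*Proof.* See Appendix A.

## V. Special Case: A Single Server Without Spare Storage

In this section $M=1$ and $\sigma=1$. The difficulty is that a shared block is released only when all models that contain it are evicted. One wrong guess about which block to release can therefore cause many later misses.

**Theorem 1.** *For every $\ell\ge2$ and $c<\ell$, there is a single-server instance of width $\ell$ on which no randomized policy is $c$-competitive. The same holds when every requested model must be stored. Together with the $\ell$-competitive algorithm of [2], this shows that the optimal randomized ratio of non-linear paging with width $\ell$ is exactly $\ell$.*

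*Proof.* See Appendix C.

The caches in Theorem 1 hold far more than $\ell$ models. In terms of the number of models that fit, the optimal ratio grows as a square root.

**Theorem 2.** *Consider one server on which at most $k\ge2$ models fit.*

1. *Every library admits a randomized $O(\sqrt{k\log k})$-competitive policy.*
2. *For all sufficiently large $k$, there is a library of at most $k$ models on which every randomized policy has ratio $\Omega(\sqrt k)$.*

*Proof.* See Appendix D.

## VI. The General Case: Arbitrary Networks and Sharing

### A. Networks Without Spare Storage

With a second server, a policy must also decide where each model belongs. Shared blocks can couple these decisions so tightly that the placements serving the current demand form an error-correcting code. One new request can then force a constant fraction of all cached models to move.

**Theorem 3.** *Let $\sigma=1$, and suppose that at most $k$ models fit on each of $M$ servers.*

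1. *Every instance with overlap $\Delta$ admits a randomized policy with ratio $2(Mk+1)\ln(4e\Delta k)$.*
2. *There are absolute constants $k_0$ and $c_1>0$ with the following property. For all $M\ge2$ and $k\ge k_0$, some instance with overlap 2 forces every randomized policy to have ratio at least $c_1Mk$. Its library has size polynomial in $Mk$, and each model is obtained from one common base model by freezing some layers and retraining the others.*

*Proof.* See Appendix E.

### B. SharedRent Algorithm

Spare storage can remove all dependence on $M$ and $k$. Each cached copy holds a credit $c_{m,i}\in[0,1]$, and absent copies have credit zero. An overfull server charges rent for every block and divides it among the cached models that use the block.

**Algorithm 1: SharedRent.** On request $(i,N)$, do nothing if the placement serves it. Otherwise, do the following for every $m\in N$.

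1. Add $i$ to $S_m$ and set $c_{m,i}=1$.
2. While $g(S_m)>\sigma Q_m$:
   - For each $i'\in S_m$, compute the rent
   $$r_{i'}=\sum_{j\in\mathcal J_{i'}}\frac{s_j}{|\{i''\in S_m:\ j\in\mathcal J_{i''}\}|}.$$
   - Set $\tau=\min_{i'\in S_m}c_{m,i'}/r_{i'}$, and subtract $\tau r_{i'}$ from each credit $c_{m,i'}$.
   - Evict every model whose credit is zero.

Each iteration evicts a model, so a request takes polynomially many arithmetic operations. Algorithm 1 is an online schedule. The *SharedRent policy* is its conversion by Proposition 1, which stores at most one copy per miss.

### C. Analysis of the SharedRent Algorithm

**Theorem 4.** *For every library, every network with overlap $\Delta$, all capacities and every $\sigma>\Delta$, the SharedRent policy has at most*

$$\frac{\Delta\sigma}{\sigma-\Delta}\cdot\mathrm{OPT}$$

*misses on every request sequence.*

*Proof.* See Appendix F.

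The guarantee applies in particular against the static optimum of [1].

**Corollary 1.** *Under the assumptions of Theorem 4, let requests be drawn independently from a fixed distribution, and let $U^*$ be the best hit ratio of a static placement at nominal capacity. Without knowing the distribution, the SharedRent policy has expected miss ratio at most*

$$\frac{\Delta\sigma}{\sigma-\Delta}\Big(1-U^*+\frac{MI}{t}\Big)$$

*over the first $t$ requests.*

*Proof.* Loading the best static placement and keeping it is a schedule with expected cost at most $MI+t(1-U^*)$. Apply Proposition 1 and Theorem 4. ∎

Both the ratio and the condition on $\sigma$ are best possible for deterministic policies.

**Theorem 5.** *Fix an integer $\Delta\ge1$, a storage factor $\sigma\ge1$ and a finite $c$. In each of the following cases, there is an instance with overlap $\Delta$ on which no policy of the stated kind is $c$-competitive:*

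1. *deterministic policies, if $\sigma\le\Delta$, or if $\sigma>\Delta$ and $c<\Delta\sigma/(\sigma-\Delta)$;*
2. *randomized policies, if $\sigma<\Delta$;*
3. *randomized policies, if $c<\Delta$.*

*These instances have unit-size models and no shared blocks.*

*Proof.* See Appendix G.

*Remark.* Theorem 4 allows arbitrary sharing, and Theorem 5 uses none. Hence, above the threshold $\sigma=\Delta$, sharing does not change the optimal deterministic ratio. At $\sigma=2\Delta$ this ratio is $2\Delta$, and randomization can improve it by at most a factor of two.

## VII. Conclusions

Without spare storage, parameter sharing raises the randomized competitive ratio of one server from logarithmic to about $\sqrt k$, and the ratio of a network is about $Mk$. With storage factor $\sigma>\Delta$, dividing the rent of each block among the models that use it attains the optimal deterministic ratio $\Delta\sigma/(\sigma-\Delta)$.

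The last guarantee is most useful when few servers can serve each request. If a fast backhaul makes all servers eligible, it requires $\sigma>M$. Better guarantees for that case and for planar coverage remain open, as do the logarithmic gaps in Theorems 2 and 3.

## Appendix A: Proofs of Propositions 1–3

**Proposition 1.** Suppose that the policy misses $(i,N)$, and let $(V_m)$ be the placement that the schedule chooses for this request. If $i\in V_m$ for some $m\in N$, pick one such $m$ and replace $S_m$ by $(S_m\cap V_m)\cup\{i\}$. This is a subset of $V_m$, so it is feasible. Otherwise make no change.

The schedule pays directly for each miss of the second kind. Charge a miss of the first kind to the schedule's most recent addition of $i$ to $m$. Once the policy stores this copy, it removes it only at a time when the schedule lacks it. Hence no addition is charged twice. ∎

**Proposition 2.** Let $F_1,\dots,F_R$ be the maximal members of $\mathcal F$. For each $r$, create a block of size $I+1$ that belongs to exactly the models outside $F_r$. Give each model a specific block of size 1, and put $Q=(I+1)(R-1)+I$. A set $S$ fits if and only if it avoids one of the $R$ large blocks, which happens if and only if $S\subseteq F_r$ for some $r$. ∎

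**Proposition 3.** Take $n$ adapter models, each consisting of a common backbone of size $n$ and a specific block of size 1. Add $r=\lceil3\sigma\rceil$ standalone models of size $n+1$, and put $Q=3n+1$. In each round, request all adapter models and then all standalone models.

The standalone models have total size greater than $\sigma Q$. LRU therefore evicts one of them after its request in this round, and by then it has evicted all adapter models. So LRU has at least $n$ misses per round. A schedule that keeps all adapter models and the latest standalone model pays $r$ per round after its initial loading. The ratio $n/r$ is unbounded. ∎

## Appendix B: Tools for the Randomized Lower Bounds

**Phases.** Each randomized lower bound uses a sequence of independent random phases. We show that every deterministic policy has at least $a$ expected misses per phase, whatever the preceding history. We also give an offline schedule that pays at most $b$ per phase after the first. Averaging over a randomized policy's choices and letting the number of phases grow shows that its ratio is at least $a/b$.

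**Enforcing requests.** To *enforce* a finite set of requests, we issue the whole set in $B$ consecutive passes, which together form a *stage*. If some pass has no miss, the placement serves the whole set and stays unchanged until the stage ends. We then call the stage *settled*. An unsettled stage costs at least $B$ misses. A schedule whose placement serves the whole set pays nothing for the repetitions.

**Random chains.** Fix positive integers $q,L,T$, put $d=L^T$, and let $\mu$ be the uniform measure on $\mathbb Z_q^d$. Let $D_0=\{1,\dots,d\}$. For $t=1,\dots,T$, let $D_t$ be a uniformly random subset of $D_{t-1}$ of size $L^{T-t}$. Write $D_T=\{j^*\}$.

For a nonempty coordinate set $D$, a *$D$-cycle* is a set of points $x^0,\dots,x^{q-1}$ with $x^s_j=x^0_j+s$ for all $j\in D$ and all $s$. The coordinates outside $D$ are unrestricted. Every $D_t$-cycle takes all $q$ values in coordinate $j^*$.

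**Lemma 1.** *Let $F\subseteq\mathbb Z_q^d$ be determined before $D_t$ is drawn. Let $F'$ be any set, possibly depending on $D_t$, that contains no $D_t$-cycle. Then*

$$\mathbb E\,\mu(F\cap F')\le(1-1/q)\,\mathbb E\,\mu(F)+L^{-1/2}.\tag{1}$$

*Consequently, suppose that $F_0\supseteq\dots\supseteq F_T$ and that, for each $t\ge1$, the set $F_{t-1}$ is determined before $D_t$ is drawn and $F_t$ contains no $D_t$-cycle. Then*

$$\mathbb E\,\mu(F_T)\le(1-1/q)^T+qL^{-1/2}.\tag{2}$$

*Proof.* Condition on everything before $D=D_t$ is drawn. Let $G\supseteq F'$ be the set of points that agree on $D$ with some point of $F'$. For any $x$, the $q$ translates $x+s\mathbf 1$ cannot all lie in $G$, since $F'$ would then contain a $D$-cycle. Thus $\mu(G)\le1-1/q$.

Let $f=\mathbf 1_F$, and let $f_D$ be its conditional expectation given the coordinates in $D$. Membership in $G$ depends only on those coordinates, so

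$$\mu(F\cap G)=\int f_D\mathbf 1_G\,d\mu\le\mu(F)\mu(G)+\|f_D-\mu(F)\|_2 .$$

By Parseval's identity on $\mathbb Z_q^d$,

$$\|f_D-\mu(F)\|_2^2=\sum_{\xi\ne0:\ \operatorname{supp}\xi\subseteq D}|\hat f(\xi)|^2 .$$

The support of a fixed nonzero $\xi$ lies in $D$ with probability at most $1/L$, and $\sum_\xi|\hat f(\xi)|^2\le1$. The expected squared norm is therefore at most $1/L$. Jensen's inequality gives (1), and iterating (1) gives (2). ∎

## Appendix C: Proof of Theorem 1

Use Appendix B with $q=\ell$. The library has $n=\ell^d$ *ordinary* models, one for each point of $\mathbb Z_\ell^d$. It also has one *trigger* model for each nonempty coordinate set $D$. Declare a set infeasible exactly when it contains a trigger $D$ together with a $D$-cycle. Every minimal infeasible set has $\ell+1$ members, so the width is $\ell$. Proposition 2 realizes this family by parameter sharing.

In a phase, draw a random chain. For $t=1,\dots,T$, enforce the request for trigger $D_t$ with $B=n$. Then request once each ordinary model $x$ with $x_{j^*}\ne0$.

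**Offline cost.** Throughout the phase, the schedule holds its $T$ triggers and all $x$ with $x_{j^*}\ne0$. This set is feasible, because every $D_t$-cycle has a point with $x_{j^*}=0$. If $j'$ was the final coordinate of the previous phase, the new ordinary models are those with $x_{j'}=0$ and $x_{j^*}\ne0$. The cost is therefore at most $n(1-1/\ell)/\ell+T$.

**Online cost.** Let $F_0$ be the set of cached ordinary models at the start of the phase, and let $F_t$ be this set after stage $t$. From the first unsettled stage onward, put $F_t=\emptyset$ instead. Only triggers are requested during the stages, so these sets decrease and (2) applies.

The phase costs at least $n(1-1/\ell-\mu(F_T))$. If all stages settle, this counts misses among the final requests. Otherwise the phase costs at least $B=n$. The ratio is thus at least

$$\frac{1-1/\ell-(1-1/\ell)^T-\ell L^{-1/2}}{(1-1/\ell)/\ell+T/n},$$

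which tends to $\ell$ as $T,L\to\infty$.

The offline schedule serves every request from its cache. An online paging algorithm that must store every requested model is a schedule, so Proposition 1 applies to it. The bound therefore also holds with mandatory storing. ∎

## Appendix D: Proof of Theorem 2

### 1) Upper bound

Put $h=\lceil\sqrt{k/\ln k}\rceil$. A *drop* is an eviction or a decision not to store a missed model. Every miss brings in one copy, which is dropped at most once. Hence an optimal policy makes at most $\mathrm{OPT}$ drops.

We divide the sequence into windows. A *script* is a set of at most $h$ pairs $(u,v)$ with $1\le u\le k+h$ and $1\le v\le k+1$. There are $k^{O(h)}$ scripts. A script starts each window with an empty cache. At its $u$th miss, it adds the requested model, lists its models by index, and drops the $v$th one for each of its pairs $(u,v)$. Nonexistent positions are ignored. The script *dies* when the resulting cache is infeasible. The window ends with the request at which the last script dies.

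**Each completed window contains more than $h$ drops of the optimal policy.** Intersect the optimal cache with the set of models requested so far in the window. This gives a feasible cache that starts empty, changes only at its own misses, and makes no more drops than the optimal policy. Suppose that it made at most $h$ drops. Its number of misses equals its final cardinality plus its number of drops, so this number is at most $k+h$. It would then be described by a script that survives the window, a contradiction.

**The online schedule.** In each window, order the scripts uniformly at random. After each request, adopt the cache of the first living script. When none remains, empty the cache and pay one.

The death times do not depend on the random order. Rank the scripts from the last to die to the first, breaking ties in a fixed way. The script of rank $r$ is followed only if it comes first among ranks $1,\dots,r$, which has probability $1/r$. So the expected number of scripts followed is $O(h\log k)$.

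A living script lacks at most $h$ of the models requested so far in the window. This has three consequences.

- At most $k+h$ distinct models are requested before the window's last request.
- A switch between scripts costs at most $h+1$, including the current request.
- While one script is followed, each of its misses is either the first request for that model in the window or is due to one of its at most $h$ drops.

The expected cost of a window is therefore at most

$$k+h+1+(2h+1)\cdot O(h\log k)=O(k).$$

There are at most $\mathrm{OPT}/h+1$ windows. Proposition 1 gives the ratio $O(k/h)=O(\sqrt{k\log k})$.

### 2) Lower bound

Put $T=\lfloor\sqrt{k/258}\rfloor$ and $n=256T^2$. We first construct sets $E_v\subseteq[n]$, indexed by $v\in\{0,1\}^T$, such that $|E_v|\le T$ and

$$\Big|\bigcup_{v\in V}E_v\Big|\ge\frac{|V|\,T}{2}\qquad\text{whenever }|V|\le T.\tag{3}$$

Form each $E_v$ from $T$ independent uniform draws. Fix $V$ with $|V|=t\le T$, and expose its $tT$ draws in order. Each draw repeats an earlier value with conditional probability at most $T^2/n=1/256$. More than half of them are repeats with probability at most $2^{tT}256^{-tT/2}=2^{-3tT}$. There are at most $2^{tT}$ choices of $V$, and $\sum_{t\ge1}2^{-2tT}<1$. So sets satisfying (3) exist.

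The library consists of the ordinary models $[n]$ and the triggers $(t,b)$ for $t\in[T]$ and $b\in\{0,1\}$. It has $n+2T\le k$ models. By Proposition 2, we may take the feasible sets to be the subsets of the sets

$$F_v=([n]\setminus E_v)\cup\{(t,v_t):t\in[T]\}.$$

In a phase, draw $v$ uniformly. Stage $t$ enforces the requests for $(1,v_1),\dots,(t,v_t)$ with $B=n$. After stage $T$, request each model of $[n]\setminus E_v$ once. The offline schedule holds $F_v$ and pays at most $2T$ to move there from the previous phase.

If stage $t$ settles, let $v^t$ be the lexicographically first string such that $F_{v^t}$ contains the policy's cache. Otherwise let $v^t=(v_1,\dots,v_t,0,\dots,0)$. In both cases, $v^t$ extends $(v_1,\dots,v_t)$ and is determined before $v_{t+1}$ is revealed.

For $t<T$, the string $v^t$ disagrees with $v$ in position $t+1$ with probability $1/2$, and it then differs from all later strings. So $V=\{v^1,\dots,v^T\}$ has expected size at least $T/2$.

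If all stages settle, every model of $\bigcup_tE_{v^t}$ is absent after stage $T$, since no ordinary model is requested during the stages. By (3), the final requests cause at least $|V|T/2-T$ misses. If some stage is unsettled, the same bound holds because $B=n$. The ratio is therefore at least

$$\frac{T^2/4-T}{2T}=\Omega(\sqrt k).\qquad∎$$

## Appendix E: Proof of Theorem 3

### 1) Upper bound

We maintain weights on the feasible placements, starting with weight 1 on the empty placement. On request $(i,N)$, every placement that serves it keeps its weight. Every other placement $S$ gives up its weight and passes on the following fractions of it:

- a fraction $1/4$ to $S$ itself;
- a fraction $k^{-|E|}/(4e\Delta)$ to each feasible placement obtained by storing $i$ on some $m\in N$ and evicting a set $E\subseteq S_m$.

Since $\sum_{E\subseteq S_m}k^{-|E|}\le(1+1/k)^k\le e$, these fractions sum to at most $1/2$.

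Let $W_t$ be the total weight after request $t$, and let $\pi_t$ be the normalized weights. Let $f_t$ be the probability under $\pi_{t-1}$ of not serving request $t$. Then $W_t\le W_{t-1}(1-f_t/2)$.

An optimal policy has $\mathrm{OPT}$ misses and at most $\mathrm{OPT}$ evictions. Its trajectory therefore contributes at least $(4e\Delta k)^{-\mathrm{OPT}}$ to the final weight. It follows that

$$\sum_tf_t\le2\,\mathrm{OPT}\,\ln(4e\Delta k).$$

On placements that serve request $t$, we have $\pi_t\ge\pi_{t-1}$. Hence $\pi_t-\pi_{t-1}\mathbf 1_{\text{serves}}$ is a nonnegative measure of mass $f_t$. The online schedule stays where it is if its placement serves the request. Otherwise it draws a new placement from this measure, normalized.

By induction, its placement has law $\pi_t$. At request $t$ it redraws with probability $f_t$, and a redraw costs at most $Mk+1$. Proposition 1 completes the proof.

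### 2) Lower bound

We use the following result of Gallager [19]. There is $\gamma>0$ such that, for every sufficiently large multiple $n$ of 6, some binary linear code of length $n$ has minimum distance at least $\gamma n$ and is defined by $n/2$ parity checks, with six bits in each check and each bit in three checks. Its dimension is at least $n/2$, so there are $n/2$ positions on which the codewords take all possible values.

**Models.** Let $n$ be the largest multiple of 6 that is at most $Mk/24$. Consider the bipartite graph that joins each bit node to its check nodes. Create two models $(e,0)$ and $(e,1)$ for every edge $e$, and one model $z_u$ for every node $u$. Thus $I=15n/2$.

Let $L_u$ consist of $z_u$ and the models of the edges at $u$, so that $|L_u|\le13$. A *pattern* of $u$ is a subset of $L_u$ of the following form:

- for a bit node, $z_u$ and the models $(e,b)$ for all incident edges $e$, with one common value $b$;
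- for a check node, $z_u$ and the models $(e,1-b_e)$ for all incident edges $e$, where $\sum_eb_e$ is even.

Let $H(S)$ be the number of nodes $u$ for which $S\cap L_u$ is a pattern. Then $0\le H\le3n/2$, and $H(S)=0$ when $|S|\le1$.

**Blocks.** The functions $\mathbf 1[S\cap C=\emptyset]$ are the monomials in the variables $\mathbf 1[i\notin S]$. Expanding each node's term in these monomials and using $H(\emptyset)=0$ gives

$$-H(S)=\sum_{1\le|C|\le13}a_C\,\mathbf 1[S\cap C\ne\emptyset],$$

with integers $a_C$ of absolute value $O(n)$. Put $A=2n+\max_C|a_C|$. For *every* set $C$ of between 1 and 13 models, create a block of size $A+a_C$ that belongs to exactly the models in $C$. Then

$$g(S)=\psi(|S|)-H(S),$$

where $\psi$ depends only on the cardinality and satisfies $\psi(s+1)-\psi(s)\ge A\ge2n$.

All models have size $\psi(1)$. Enlarge all specific blocks by the same amount, and update $\psi$ accordingly, until $\psi(1)$ exceeds the total size of the shared blocks. Now take a base model of size $\psi(1)$ with one layer for each shared block and one further layer. Model $i$ freezes the layers of its shared blocks and retrains the rest, which form its specific block. This realizes the library by fine-tuning. The number of blocks and their sizes are polynomial in $n$.

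**Servers.** Distribute the bit nodes evenly over $\lfloor M/2\rfloor$ servers, and the check nodes evenly over the others. If server $m$ hosts the node set $U_m$, put

$$k_m=\sum_{u\in U_m}(\deg u+1),\qquad Q_m=\psi(k_m)-|U_m|.$$

For large $k$ we have $k_m\le k/2+7\le k$. No set of more than $k_m$ models fits on $m$. A set $S$ of exactly $k_m$ models fits if and only if $H(S)\ge|U_m|$.

The *basic requests* ask for each $z_u$ at the host of $u$, and for each $(e,b)$ at either of the two hosts of the endpoints of $e$.

Suppose that a feasible placement serves all basic requests. Since $\sum_mk_m=I$, every model is stored exactly once, and server $m$ holds exactly $k_m$ models. Hence $H(S_m)\ge|U_m|$. The model $z_u$ is stored only at its host, so every node has a pattern at its host.

Let $x_u$ be the value in the pattern of bit node $u$. For an edge $e$ at $u$, the bit side holds $(e,x_u)$, so the check side holds $(e,1-x_u)$. The check patterns now say that $x$ is a codeword. Conversely, every codeword defines a feasible placement that serves the basic requests. Moving between two such placements requires at least $\gamma n$ new copies.

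**Phases.** Assign independent uniform values to the $n/2$ free positions. A value $b$ at position $u$ is *pinned* by requesting $(e,b)$, for some edge $e$ at $u$, with only the host of $u$ eligible. For $t=0,\dots,n/2$, stage $t$ enforces the basic requests and the first $t$ pins, with $B=n^2$. The offline schedule holds a codeword that satisfies all pins, and it pays at most $I$ per phase.

Let $x^t$ be the policy's codeword after stage $t$. If the stage is unsettled, let $x^t$ be the first codeword that satisfies the first $t$ pins. The codeword $x^{t-1}$ violates pin $t$ with probability $1/2$, so the expected number of violations is $n/4$.

The phase costs at least $\gamma n$ times the number of violations. This follows from the minimum distance if all stages settle, and from $B=n^2$ otherwise. The ratio is at least $\gamma n^2/(4I)=\gamma n/30=\Omega(Mk)$. ∎

## Appendix F: Proof of Theorem 4

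Let $(S^*_m)$ be the current placement of an optimal policy, and define

$$\Phi=\sum_m\sum_ic_{m,i}+\sigma\sum_m\sum_{i\in S_m^*}(1-c_{m,i}).$$

This potential starts at zero and is never negative. Call a request a *fault* if the placement of Algorithm 1 does not serve it on arrival. For each request, we let the optimal policy move first.

**The optimal policy moves.** Its evictions do not increase $\Phi$. Storing a copy increases $\Phi$ by at most $\sigma$.

**Algorithm 1 adds copies at a fault.** At most $\Delta$ credits rise from 0 to 1. If the optimal placement now serves the request, one of these copies belongs to it, so $\Phi$ changes by at most $\Delta-\sigma$. Otherwise the optimal policy has missed without storing, and the change is at most $\Delta=(\Delta-\sigma)+\sigma$.

**Algorithm 1 collects rent at server $m$.** The shares of each cached block sum to its size. Therefore

$$\sum_{i\in S_m}r_i=g(S_m)>\sigma Q_m,\qquad\sum_{i\in S_m\cap S_m^*}r_i\le g(S_m^*)\le Q_m .$$

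The first term of $\Phi$ falls by at least $\tau\sigma Q_m$, and the second rises by at most $\tau\sigma Q_m$. Evicting copies of zero credit does not change $\Phi$.

Let $V$ be the number of faults. Summing all changes gives

$$0\le\sigma\,\mathrm{OPT}-(\sigma-\Delta)V .$$

At a fault, the schedule either ends with between 1 and $\Delta$ new copies and serves the request, or ends with none and pays one. Its total cost is thus at most $\Delta V\le\Delta\sigma\,\mathrm{OPT}/(\sigma-\Delta)$. Proposition 1 gives the theorem. ∎

## Appendix G: Proof of Theorem 5

All models in this appendix have unit size and share no blocks. Every set of at most $\Delta$ servers may occur as an eligible set.

### 1) Deterministic policies

Fix a large integer $Q$ and a small $\delta>0$. Let $n$ be the least multiple of $\Delta$ that exceeds $\max\{\sigma,\Delta\}Q$, and put

$$\beta=\frac1\Delta-\frac{Q-1}{n}>0 .$$

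The models are the elements of $\mathbb Z_n$. The servers are the points of $\mathbb Z_n^d$ for a large $d$, and each has nominal capacity $Q$. For a model $i$, a server $x$ and a coordinate $j$, let $\rho_j(i,x)\in\{0,\dots,n-1\}$ be the residue of $i-x_j$.

We compare the policy with the average of $d$ offline schedules. In schedule $j$, server $x$ permanently holds the $Q-1$ models with $\rho_j(i,x)<Q-1$. Its last slot is temporary.

The requests come in rounds. Each online server holds fewer than $n$ models. So at the start of a round, some model $i$ is absent from a set $F$ of at least $M/n$ servers.

**Offline preparation.** Schedule $j$ loads $i$ into the temporary slot of every $x\in F$ with $Q-1\le\rho_j(i,x)<n/\Delta$. Afterwards,

$$\text{schedule }j\text{ holds }i\text{ at every }x\in F\text{ with }\rho_j(i,x)<n/\Delta.\tag{4}$$

Let $\varphi(x)$ be the fraction of coordinates with $Q-1\le\rho_j(i,x)<n/\Delta$. For uniform $x$, it has mean $\beta$ and variance at most $1/d$. The average preparation cost is therefore

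$$\sum_{x\in F}\varphi(x)\le\beta|F|+M/\sqrt d\le(\beta+n/\sqrt d)\,|F| .$$

**Requests.** The round has $\lceil(1-\delta)|F|\rceil$ requests, all for model $i$. The policy stores at most one copy per request. So before each request, the set $F'\subseteq F$ of servers that still lack $i$ has density at least $\delta/n$.

By McDiarmid's inequality [21], a function of $d$ independent coordinates that is 1-Lipschitz in Hamming distance deviates from its mean by at least $\lambda$ in a given direction with probability at most $e^{-2\lambda^2/d}$. Apply this to the distance from $F'$. The lower tail bounds its mean by $\sqrt{d\ln(n/\delta)/2}$. The upper tail then shows that all but a fraction $1/(2\Delta)$ of the points lie within distance $C\sqrt d$ of $F'$, where

$$C=\sqrt{\ln(n/\delta)/2}+\sqrt{\ln(2\Delta)/2}.$$

By a union bound, there is a point $y$ such that all the translates $y+s(n/\Delta)\mathbf 1$, for $s=0,\dots,\Delta-1$, lie within that distance of $F'$. Choose a nearest point of $F'$ to each translate, let $N$ be the set of these points, and request $(i,N)$. The policy misses, since $N\subseteq F'$.

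In each coordinate $j$, exactly one translate has $\rho_j<n/\Delta$. All chosen servers agree with their translates outside a set of at most $\Delta C\sqrt d$ coordinates. By (4), all but a fraction $\Delta C/\sqrt d$ of the schedules serve the request.

**The ratio.** In each round, the policy has at least $(1-\delta)|F|$ misses. The schedules pay on average at most $\big(\beta+(n+\Delta C)/\sqrt d\big)|F|$. Their initial loading is a fixed cost, and $\mathrm{OPT}$ is at most their average total cost. The ratio is thus at least

$$\frac{1-\delta}{\beta+(n+\Delta C)/\sqrt d}.$$

Let $d\to\infty$, then $\delta\to0$, and then $Q\to\infty$. We have $\beta\to1/\Delta-1/\max\{\sigma,\Delta\}$. The bound therefore tends to $\Delta\sigma/(\sigma-\Delta)$ if $\sigma>\Delta$, and to infinity otherwise.

### 2) Randomized policies with $\sigma<\Delta$

Use Appendix B with $q=\Delta$ and $L=4\Delta^4$. The servers are the points of $\mathbb Z_\Delta^d$, each with nominal capacity 1, and the models are the elements of $\mathbb Z_\Delta$.

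In a phase, draw a random chain. Stage $t$ enforces the requests $(i,N)$ for all models $i$ and all $D_t$-cycles $N$, with $B=\Delta M$. The offline schedule stores model $x_{j^*}$ on server $x$. This serves the whole phase at cost at most $M$.

Fix a stage $t$, and let $F_i$ be the set of online servers that lack model $i$ at its start. Every server lacks some model, so $\sum_i\mu(F_i)\ge1$. Let $F_i'$ be the set of servers that lack $i$ at the end of the stage, or the empty set if the stage is unsettled. In either case, $F_i'$ contains no $D_t$-cycle, and the stage costs at least $M\sum_i\mu(F_i\setminus F_i')$. By (1), its expected cost is at least

$$M\Big(\frac1\Delta-\frac{\Delta}{\sqrt L}\Big)=\frac{M}{2\Delta}.$$

The ratio is at least $T/(2\Delta)$, and $T$ is arbitrary.

### 3) Randomized policies with any $\sigma$

Use the servers of part 2, now with arbitrary $L$, and a library of $n$ models. In a phase, draw a uniformly random model $i$ and a random chain. Stage $t$ enforces $(i,N)$ for all $D_t$-cycles $N$, with $B=M$. The offline schedule stores $i$ on the servers with $x_{j^*}=0$ and pays at most $M/\Delta$.

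Let $F_0$ be the set of online servers that lack $i$ at the start of the phase, so that $\mathbb E\,\mu(F_0)\ge1-\sigma/n$. Let $F_t$ be this set after stage $t$, with $F_t=\emptyset$ from the first unsettled stage onward. Only $i$ is requested during the phase, so these sets decrease. The phase costs at least $M(\mu(F_0)-\mu(F_T))$. By (2), the ratio is at least

$$\Delta\Big(1-\frac\sigma n-(1-1/\Delta)^T-\Delta L^{-1/2}\Big),$$

which tends to $\Delta$ as $n,T,L\to\infty$. ∎
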